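\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vint}{\mathbb{V}_{\mathrm{int}}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\TQ}{\textsc{TokenQ}}

\title{\TQ: Fair Bandits with Constant Rate Violation\\ and an Optimal Regret Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic $N$-armed bandits in which each protected arm must earn reward at a prescribed rate. The \textsc{BanditQ} policy of Sinha has regret and expected rate violation $\tilde O(T^{3/4})$. When the targets are only known to be feasible, the best previous guarantee is $\tilde O(\sqrt T)$ for both. We give a policy, \TQ, whose expected violation is at most $3$ for every arm, on every interval of rounds, and on every feasible instance. Its regret is $O(\sqrt{NT}+\sqrt{T\log T/\lambda_{\min}})$, where $\lambda_{\min}$ is the smallest positive target. More generally, we determine the minimax regret up to universal constants for every violation budget $B\ge3$, under both bandit and full-information feedback. For arbitrary targets and bandit feedback, it is $\Theta(\sqrt{NT}+T/B)$. The policy is a black-box reduction to the unconstrained problem and uses a single queue. The main idea is to start this queue with a backlog of geometrically distributed length, which keeps the service rate above the arrival rate on every round.
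\end{abstract}

\section{Introduction}

A platform that learns which of its partners is the most profitable may also have promised each partner a minimum income. \citet{sinha} modelled this as a stochastic multi-armed bandit (MAB) problem in which arm $i$ must accrue reward at rate at least $\lambda_i$. If the arm has mean reward $\mu_i$, it needs a fraction $\lambda_i/\mu_i$ of the pulls. The learner does not know this fraction.

\textbf{Examples:} An advertiser may be promised a number of clicks per day, and a wireless user may be promised a data rate. In both cases the operator has an incentive to sell guarantees until almost all of the capacity is committed. The guarantees should therefore survive when the \emph{feasibility margin} $1-\sum_i\lambda_i/\mu_i$ is tiny or zero. They should also hold over each billing period separately.

The means can only be estimated to accuracy $T^{-1/2}$, so one might expect a violation of order $\sqrt T$ when there is no margin. We show that the expected violation can instead be an absolute constant, and we determine its cost in regret.

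\subsection{Related Works}

The main theorems of \citet{sinha} give regret $O(\max(T^{3/4},\sqrt{NT}))$ and violation $O(T^{3/4})$ with full information. With bandit feedback, the bounds are $\tilde O(N^{3/4}T^{3/4})$ and $\tilde O(N^{1/4}T^{3/4})$. The target rates are shown to be met on intervals much longer than $T^{3/4}$.

Optimistic linear programming reduces both bounds to $\tilde O(\sqrt T)$ \citep{agrawal}. The work closest to ours is that of \citet{baudry}, who study the same per-arm constraints. They trade a constant excess regret against a violation of order $\sqrt T$, or the reverse, and they also analyze long-term violations. Their violation bounds below $\sqrt T$ rely on a positive margin. \citet{benyahmed1} extend this trade-off to strictly feasible contextual problems. For general constraints, \citet{benyahmed2} obtains $\tilde O(\sqrt T)$ regret and violation on all feasible instances, with logarithmic regret on non-degenerate ones. \citet{yu} obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for online convex optimization without Slater's condition. Smaller violations are available under Slater's condition \citep{liu}, or when the constraints concern known fractions of pulls \citep{patil}. \citet{aggarwal} proves a $\sqrt{T\log T}$ lower bound for general noisy constraints. Our results show that per-arm reward guarantees are much easier than that general case.

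To our knowledge, no earlier policy for this problem combines $\tilde O(\sqrt T)$ regret with $o(\sqrt T)$ violation on all feasible instances. Several of the papers above also control stricter quantities, such as sums of per-round positive parts. Our comparisons concern the expected violation as defined by \citet{sinha}.

We use several classical tools. Repeating a trial until it succeeds is inverse binomial sampling \citep{haldane}, and rounding a bounded reward to a random bit is a standard device \citep{goyal}. Our formula for the idle probability of a queue comes from the ballot theorem of \citet{takacs}. We also use a theorem of \citet{kaluza} on log-convex sequences.

\subsection{Our contributions}

\begin{enumerate}
\item We propose the \TQ\ policy. For any budget $B\ge3$, it keeps the expected violation at most $B$ on every interval, without a margin. It adds $O(T/B)$ to the regret of any unconstrained MAB policy. It can also be tuned to add only $O(\sqrt{T\log T/\lambda_{\min}})$, even for $B=3$ (Theorem~\ref{thm:upper}).
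\item We prove a matching lower bound, including the logarithm and the dependence on $\lambda_{\min}$ (Theorem~\ref{thm:minimax}). The extra regret is unavoidable even with full information, and even if the violation is measured only at the end of the horizon.
\item A variant keeps these worst-case guarantees and has $O(\log T)$ regret on each instance with a positive margin, without knowing the margin (Theorem~\ref{thm:margin}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Regret & Violation\\
\midrule
\citet{sinha} & $\tilde O(N^{3/4}T^{3/4})$ & $\tilde O(N^{1/4}T^{3/4})$\\
Best previous bounds, for fixed $N$ & $\tilde O(\sqrt T)$ & $\tilde O(\sqrt T)$\\
\TQ & $O(\sqrt{NT})$ & $\max(3,\sqrt{T/N})$\\
\TQ & $O(\sqrt{NT}+\sqrt{T\log T/\lambda_{\min}})$ & $3$\\
\bottomrule
\end{tabular}
\caption{Guarantees with bandit feedback that hold on all feasible instances. The last two rows are points on the optimal trade-off curve.}
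\end{table}

\section{Problem formulation}

The reward vectors $\bm r(t)\in[0,1]^N$ are i.i.d.\ with unknown mean $\bm\mu$. On round $t\in[T]$, the policy pulls an arm $I_t$. It then observes $r_{I_t}(t)$ under bandit feedback, or all of $\bm r(t)$ under full information. It knows $T$ and the target vector $\bm\lambda\ge\bm0$. The protected arms are $\mathcal P=\{i:\lambda_i>0\}$, and $\lambda_{\min}=\min_{i\in\mathcal P}\lambda_i$. We assume only that the instance is \emph{feasible}:
\[
\varepsilon_0\equiv1-\sum_{i\in\mathcal P}\frac{\lambda_i}{\mu_i}\ge0 .
\]
In particular, $\mu_i\ge\lambda_i$ and $\sum_i\lambda_i\le1$. Logarithms are natural.

\paragraph{Fairness constraints:}
For an interval $\mathcal I\subseteq[T]$, define
\[
\mathbb V(\mathcal I)=\max_{i\in\mathcal P}\E\sum_{t\in\mathcal I}\big(\lambda_i-r_i(t)\one\{I_t=i\}\big),
\]
with $\mathbb V(\mathcal I)=0$ if $\mathcal P$ is empty. The violation penalty of \citet{sinha} is $\mathbb V(T)\equiv\mathbb V([T])$. Our upper bounds hold for the larger quantity $\Vint(T)=\max_{\mathcal I}\mathbb V(\mathcal I)$, and our lower bounds hold for $\mathbb V(T)$.

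\paragraph{Offline benchmark and performance metric:}
The benchmark is the best fixed distribution $\bm x$ over the arms with $x_i\mu_i\ge\lambda_i$ for all $i$. It gives mass $\lambda_i/\mu_i$ to each protected arm and the remaining mass to a best arm. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret against this benchmark is
\begin{equation}\label{eq:regret}
\Reg_T=\E\sum_{t=1}^T\Delta_{I_t}-T\sum_{i\in\mathcal P}\Delta_i\frac{\lambda_i}{\mu_i}.
\end{equation}
Fix a violation budget $B\in[3,T]$ and a number $\ell\in[0,1]$ that is at most every positive target. Both $\ell=0$ and $\ell=\lambda_{\min}$ are allowed. Our bounds are stated in terms of
\begin{equation}\label{eq:psi}
A=\frac{\sqrt{\ell T}}{B},\qquad
\Psi=\begin{cases}T/B,&A\le1,\\[2pt] \sqrt{(T/\ell)(1+\log A)},&A>1.\end{cases}
\end{equation}
For $A>1$ we have $\Psi=(T/B)\sqrt{1+\log A}/A$. Hence $1\le\Psi\le T/B$ in both cases.

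\section{The \TQ\ policy}

The policy works with slightly reduced targets:
\[
\delta=\frac{B}{3T},\qquad \hat\lambda_i=(\lambda_i-\delta)^+,\qquad \Lambda=\sum_i\hat\lambda_i .
\]
Let $\mathcal A$ be any policy for the unconstrained stochastic problem whose expected regret over $T$ rounds is at most $R_{\mathcal A}(T)$. If $\Lambda=0$, we run $\mathcal A$ on all rounds, and all upper bounds below are immediate. Assume from now on that $\Lambda>0$.

A \emph{job} draws a label $i$ with probability $q_i=\hat\lambda_i/\Lambda$ and pulls arm $i$ until its first \emph{success}. A pull with reward $r$ is declared a success with probability $r$. Thus, in expectation, a job earns one unit of reward for its arm and takes $1/\mu_i$ rounds. This allocates the right number of pulls without estimating $\mu_i$.

Tokens arrive at a queue at rate $\Lambda$, and each token pays for one job. A round with no job to run is \emph{free} and is given to $\mathcal A$. A queue that starts empty would produce too many free rounds. We therefore begin with a \emph{warm-up} of $w$ rounds, in which jobs run without consuming tokens. Its length is random:
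\begin{equation}\label{eq:w}
w=b+G,\qquad \PP(G=j)=\theta(1-\theta)^{j-1},\quad j\ge1,
\end{equation}
where
\begin{equation}\label{eq:par}
(b,\theta)=\begin{cases}(0,\ \delta/3),&A\le1,\\[2pt] \big(\lceil6\Psi\rceil,\ \tfrac13\sqrt{\ell/T}\big),&A>1.\end{cases}
\end{equation}
In both cases $\E w=b+1/\theta\le10\Psi$. Algorithm~\ref{alg} gives the complete policy.

\begin{algorithm}[h]
\caption{The \TQ\ policy}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm\lambda,T,B,\ell$, and an unconstrained policy $\mathcal A$.
\State Draw $w$ from \eqref{eq:w}. Set $Q\gets0$ and $\mathsf{job}\gets\mathsf{none}$.
\For{$t=1,\dots,T$}
\State With probability $\Lambda$, set $Q\gets Q+1$. \Comment{\emph{Token arrival}}
\State If $t=w+1$, set $\mathsf{job}\gets\mathsf{none}$. \Comment{\emph{Drop any unfinished warm-up job}}
\If{$\mathsf{job}=\mathsf{none}$ and ($t\le w$ or $Q>0$)}
\State Draw $\mathsf{job}$ from $\bm q$. If $t>w$, set $Q\gets Q-1$. \Comment{\emph{A job starts}}
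\EndIf
\If{$\mathsf{job}\ne\mathsf{none}$}
\State Pull $I_t=\mathsf{job}$. With probability $r_{I_t}(t)$, set $\mathsf{job}\gets\mathsf{none}$.
\Else
\State Pull the arm proposed by $\mathcal A$ and give $\mathcal A$ the feedback. \Comment{\emph{Free round}}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses the following form of the ballot theorem.

\begin{theorem}[\citealp{takacs}]\label{thm:ballot}
Let $X_1,\dots,X_t$ be i.i.d.\ non-negative integer random variables with partial sums $S_1,\dots,S_t$. Then
\[
\PP(S_n<n\text{ for all }1\le n\le t\mid S_t)=(1-S_t/t)^+ .
\]
\end{theorem}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
On every feasible instance, the \TQ\ policy satisfies
\[
\Vint(T)\le B,\qquad \Reg_T\le R_{\mathcal A}(T)+10\Psi .
\]
In particular, let $\mathcal A$ be MOSS, which has $R_{\mathcal A}(T)=O(\sqrt{NT})$ under bandit feedback \citep{audibert}. Then:
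\begin{enumerate}
\item[(a)] $B=\max(3,\sqrt{T/N})$ gives $\Reg_T=O(\sqrt{NT})$.
\item[(b)] $B=3$ and $\ell=\lambda_{\min}$ give $\Vint(T)\le3$ and $\Reg_T=O(\sqrt{NT}+\sqrt{T\log T/\lambda_{\min}})$.
\end{enumerate}
\end{theorem}

We will show that a job starts with probability at least $\Lambda$ on every round. This takes three propositions. The first computes the probability that a round is busy, meaning not free. The second shows that this probability exceeds the load, and that the excess decays slowly. The third passes from busy rounds to job starts.

\paragraph{Notation:}
Let $\mathcal P'=\{i:\hat\lambda_i>0\}$, and put
\[
\um=\min_{i\in\mathcal P'}\mu_i,\qquad \rho=\sum_{i\in\mathcal P'}\frac{\hat\lambda_i}{\mu_i},\qquad \varepsilon=1-\rho .
\]
Feasibility gives
\begin{equation}\label{eq:slack}
\um\ge\ell,\qquad \varepsilon\ge\varepsilon_0+\delta/\um .
\end{equation}
Given the past, a pull of arm $i$ within a job succeeds with probability $\mu_i$. So the law of the job process is unchanged if we draw the labels and lengths of all jobs in advance, independently, and use the tokens in order of arrival. Given its label $i$, the length $Z$ of a job is geometric on $\{1,2,\dots\}$ with parameter $\mu_i$. In particular, $\E Z=\rho/\Lambda$. We let the job process continue beyond round $T$.

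Let $X_t$ be the length of the job attached to the token that arrives on round $t$, with $X_t=0$ if none arrives. The $X_t$ are i.i.d.\ and independent of $w$, and
\begin{equation}\label{eq:moments}
\E X_t=\rho,\qquad \E X_t^2\le\sum_{i\in\mathcal P'}\frac{2\hat\lambda_i}{\mu_i^2}\le\frac2{\um}.
\end{equation}
Finally, let $Y_t=\sum_{s\le t}(1-X_s)$. Then $Y_t\le t$ and $\E Y_t=\varepsilon t$.

\begin{proposition}\label{prop:busy}
For integers $k\ge0$, let $h_t(k)=t^{-1}\E[Y_t\one\{Y_t\le k\}]$. If the warm-up has length $k$, then round $t$ is busy with probability $\rho+h_t(k)$. Moreover, $h_{t+1}(k)\ge h_t(k-1)$ for $k\ge1$.
\end{proposition}

\begin{proof}
Let $W_t$ be the work remaining after round $t$, including any remaining warm-up rounds. It follows the Lindley recursion $W_t=(W_{t-1}+X_t-1)^+$ with $W_0=k$. Round $t$ is free exactly when the quantity
\[
W_{t-1}+X_t-1=\max\Big(k-Y_t,\ \max_{1\le s\le t}\sum_{\tau=s}^t(X_\tau-1)\Big)
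\]
is negative. By Theorem~\ref{thm:ballot}, applied to $X_t,\dots,X_1$, this has probability $t^{-1}\E[Y_t\one\{Y_t>k\}]=\varepsilon-h_t(k)$. This proves the first claim.

For the second claim, note that $W_1\ge k-1$ and that $h_t(\cdot)$ is non-decreasing. The Markov property gives $h_{t+1}(k)=\E h_t(W_1)\ge h_t(k-1)$.
\end{proof}

Write $h_t=\E h_t(w)$. Under \TQ, round $t$ is busy with probability $\pi_t=\rho+h_t$.

\begin{proposition}\label{prop:key}
Let $w$ be as in \eqref{eq:w}, for an integer $b\ge0$. Suppose that one of the following holds:
\[
\text{(i) } \theta\le\um\,\varepsilon/3;\qquad\quad
\text{(ii) } A>1,\ \ \theta=\tfrac13\sqrt{\ell/T},\ \ b\ge6\Psi .
\]
Then $h_t\ge0$ and $h_{t+1}\ge(1-\um)h_t$ for all $t\in[T]$.
\end{proposition}

\begin{proof}
Put $\beta=1-\theta$ and $\kappa=\theta/\um$. Under (i), $\kappa\le1/3$. Under (ii), $\kappa\le1/(3\sqrt{\ell T})\le1/3$. For integers $y$, let $H(y)=\PP(w\ge y)=\beta^{(y-b-1)^+}$. Then $\PP(w=y)=\theta H(y)\one\{y>b\}$ and $h_t=t^{-1}\E[Y_tH(Y_t)]$. Define
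\[
f_t=t^{-1}\E\big[Y_tH(Y_t)\one\{Y_t>b\}\big]\ge0 .
\]
By Proposition~\ref{prop:busy},
\[
h_{t+1}\ge\E h_t(w-1)=h_t-t^{-1}\E[Y_t\one\{Y_t=w\}]=h_t-\um\,\kappa f_t .
\]
Both claims therefore follow once we show that
\begin{equation}\label{eq:goal}
t(h_t-\kappa f_t)=\E\phi(Y_t)\ge0,\qquad\text{where }\phi(y)=yH(y)\big(1-\kappa\one\{y>b\}\big).
\end{equation}

\emph{Case 1: (i) holds.} For $0<y\le t$, we have $\phi(y)\ge(1-\kappa)y\beta^y\ge(y-\kappa t)\beta^y$. For $y\le0$, we have $\phi(y)=y\ge y\beta^y\ge(y-\kappa t)\beta^y$. Since the increments of $Y_t$ are i.i.d.,
\begin{equation}\label{eq:tilt}
\E\phi(Y_t)\ge\E\big[(Y_t-\kappa t)\beta^{Y_t}\big]
=t\beta\,\big(\E\beta^{1-X_1}\big)^{t-1}\,\E\big[(1-\kappa-X_1)\beta^{-X_1}\big].
\end{equation}
These expectations are finite because $\theta<\um$. We have $\E\beta^{-X_1}\ge1$, and summing the geometric series gives
\[
\E\big[X_1\beta^{-X_1}\big]=\sum_{i\in\mathcal P'}\frac{\hat\lambda_i\mu_i\beta}{(\mu_i-\theta)^2}\le\frac{\rho}{(1-\kappa)^2}\le1-\kappa .
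\]
The last step uses (i), in the form $\rho\le1-3\kappa\le(1-\kappa)^3$. Hence the right side of \eqref{eq:tilt} is non-negative.

\emph{Case 2: (ii) holds and (i) fails.} Now $\varepsilon<3\theta/\um\le1/\sqrt{\ell T}$, so $t\varepsilon\le\sqrt{T/\ell}\le b/6$. We have $\phi(y)=y$ for $y\le b$, and $\phi(y)\ge0$ for $y>b$. It thus suffices to prove
\begin{equation}\label{eq:tail}
t^{-1}\E[Y_t\one\{Y_t>b\}]\le\varepsilon .
\end{equation}
Put $s=\um b/(4t)$ and $v=sb/2$. By (ii) and \eqref{eq:slack},
\[
v=\frac{\um b^2}{8t}\ge\frac{36\,\ell\,\Psi^2}{8T}\ge4(1+\log A).
\]
In particular $sb\ge1$, so $y\one\{y>b\}\le be^{s(y-b)}$ for all $y$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with \eqref{eq:moments}, gives $\E e^{s(1-X_1)}\le\exp(s\varepsilon+s^2/\um)$. Therefore
\[
t^{-1}\E[Y_t\one\{Y_t>b\}]
\le\frac bt\,e^{-s(b-t\varepsilon-b/4)}
\le\frac bt\,e^{-v}
=\frac{8ve^{-v}}{\um b}
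\le\frac{8e^{-v/2}}{\um b}
\le\frac{8}{7\um bA}.
\]
Since $bA\ge6T/B=2/\delta$, the right side is at most $\delta/\um$. This is at most $\varepsilon$ by \eqref{eq:slack}, which proves \eqref{eq:tail}.
\end{proof}

Busy rounds are related to job starts by convolution with the sequence
\[
g_n=\PP(Z>n)=\sum_{i\in\mathcal P'}q_i(1-\mu_i)^n,\qquad n\ge0 .
\]
Define $d_1,d_2,\dots$ recursively by $g_n=\sum_{s=1}^nd_sg_{n-s}$ for $n\ge1$. Equivalently, $g(z)=\sum_ng_nz^n$ and $d(z)=\sum_sd_sz^s$ satisfy $(1-d(z))g(z)=1$ as formal power series. For a sequence $(y_t)_{t\ge1}$, let
\[
(Ky)_t=y_t-\sum_{s=1}^{t-1}d_sy_{t-s}.
\]
The linear map $K$ inverts convolution with $g$: if $y_t=\sum_{s=1}^tx_sg_{t-s}$ for all $t$, then $Ky=x$.

\begin{proposition}\label{prop:start}
Let $a_t$ be the probability that a job starts on round $t$. Then $a_t\ge(K\pi)_t$. Under the hypotheses of Proposition~\ref{prop:key}, $(K\pi)_t\ge\Lambda$ for all $t\in[T]$.
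\end{proposition}

\begin{proof}
\emph{The coefficients.} If $\um=1$, then every $d_s$ is zero. Otherwise $g_n>0$ for all $n$, and $g_{n+1}/g_n$ is non-decreasing by the Cauchy--Schwarz inequality. It follows that $d_s\ge0$ for all $s$. This is the theorem of \citet{kaluza}, which is proved by induction from $d_1=g_1$ and
\[
g_nd_{n+1}=\sum_{s=1}^nd_s\,(g_{n+1}g_{n-s}-g_ng_{n+1-s}).
\]
For $0\le z<1/(1-\um)$ the series $g(z)$ converges. All coefficients are non-negative, so $d(z)=1-1/g(z)\le1$ on this range. Take $z=1$, where $g(1)=\E Z=\rho/\Lambda$, and then let $z$ increase to $1/(1-\um)$. This gives
\begin{equation}\label{eq:d}
\sum_{s\ge1}d_s=1-\frac\Lambda\rho,\qquad \sum_{s\ge1}d_s(1-\um)^{-s}\le1 .
\end{equation}
The first identity also holds when $\um=1$. Let $u_t=1-\sum_{s<t}d_s$, which is $K$ applied to the constant sequence $1$. Then $u_t\ge\Lambda/\rho$.

\emph{First claim.} Let $a'_t$ be the probability that a job paid for by a token starts on round $t$. Such a job runs to completion, and its length is independent of its starting time. With $y_t=\PP(w\ge t)$, we get $\pi_t=y_t+\sum_{s\le t}a'_sg_{t-s}$, and so $K\pi=Ky+a'$.

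If jobs run back to back forever, every round is busy. The same inversion then shows that a job starts on round $t$ with probability $u_t$. Since $w$ is independent of the warm-up jobs, $a_t=u_ty_t+a'_t$. Finally, $y$ is non-increasing and $d_s\ge0$, so $(Ky)_t\le u_ty_t$. Thus $a_t\ge(K\pi)_t$.

\emph{Second claim.} If $\um<1$, Proposition~\ref{prop:key} gives $0\le h_{t-s}\le(1-\um)^{-s}h_t$, and hence $(Kh)_t\ge0$ by \eqref{eq:d}. If $\um=1$, then $(Kh)_t=h_t\ge0$. In both cases $(K\pi)_t=\rho u_t+(Kh)_t\ge\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $A\le1$, the parameters \eqref{eq:par} satisfy condition (i) of Proposition~\ref{prop:key}, by \eqref{eq:slack}. If $A>1$, they satisfy (ii). So $a_t\ge\Lambda$ for all $t\in[T]$.

\medskip\noindent\textbf{1. Bounding the rate violation.}
Fix an arm $i$ and an interval $\mathcal I$. Each label is drawn afresh when its job starts. The expected number of jobs with label $i$ that start in $\mathcal I$ is therefore $q_i\sum_{t\in\mathcal I}a_t\ge\hat\lambda_i|\mathcal I|$. At most two of these jobs fail to end with a success inside $\mathcal I$: the one dropped after the warm-up, and the one still running at the end of $\mathcal I$. The expected reward of arm $i$ is at least its expected number of successes, so
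\[
\E\sum_{t\in\mathcal I}r_i(t)\one\{I_t=i\}\ge(\lambda_i-\delta)|\mathcal I|-2 .
\]
Hence $\Vint(T)\le B/3+2\le B$.

\medskip\noindent\textbf{2. Bounding the regret.}
We split $\E\sum_t\Delta_{I_t}$ according to the type of round. The warm-up contributes at most $\E w$. Completing the jobs of all tokens that arrive by round $T$ would take $T\hat\lambda_i/\mu_i$ pulls of arm $i\in\mathcal P'$ in expectation. So these jobs contribute at most $T\sum_{i\in\mathcal P}\Delta_i\lambda_i/\mu_i$.

Whether round $t$ is free is decided before $\bm r(t)$ is drawn. The reward vectors on successive free rounds are thus i.i.d.\ with the original law. Continue $\mathcal A$ on fresh samples until it has made $T$ pulls. This only adds non-negative gaps, so the free rounds contribute at most $R_{\mathcal A}(T)$. Substituting in \eqref{eq:regret},
\begin{equation}\label{eq:regw}
\Reg_T\le R_{\mathcal A}(T)+\E w ,
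\end{equation}
and $\E w\le10\Psi$. Parts (a) and (b) follow from \eqref{eq:psi}. For (b), note that $\Psi=A\sqrt{T/\ell}\le\sqrt{T/\ell}$ when $A\le1$.
\end{proof}

\paragraph{Remarks:}
1. With $B=3$, the expected reward rate of arm $i$ on any interval $\mathcal I$ is at least $\lambda_i-3/|\mathcal I|$. The targets are thus met whenever $|\mathcal I|\to\infty$, however slowly compared with $T$.

2. No policy guarantees $\Vint(T)<1/12$. Take $\bm\lambda=(\frac14,\frac14)$, with $\bm\mu$ equal to $(1,\frac13)$ or $(\frac13,1)$. Some arm is pulled on round $1$ with probability at most $\frac12$. In one of the two instances, its shortfall on that round is at least $\frac14-\frac16$.

3. The realized shortfall is also controlled. Let $J_i$ be the number of tokens with label $i$ that arrive by round $T$, and let $U_i$ be the number of these that remain unused. At most $J_i-U_i+w$ jobs with label $i$ start, and their expected number is at least $\hat\lambda_iT=\E J_i$. Hence $\E U_i\le\E w$. Arm $i$ has at least $J_i-U_i-1$ successes. Both $J_i-\E J_i$ and the total rounding error are centered with variance at most $T/4$. Therefore
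\[
\E\Big(\lambda_iT-\sum_{t=1}^Tr_i(t)\one\{I_t=i\}\Big)^+\le B+\sqrt T+10\Psi .
\]

\paragraph{Sharper regret bound under a positive margin:}
A long warm-up is needed only near the boundary of feasibility. The policy can end it early once the observed job lengths certify a margin.

\begin{theorem}\label{thm:margin}
Suppose that $A>1$. A variant of \TQ\ that does not know $\varepsilon_0$ satisfies, on every feasible instance,
\[
\Vint(T)\le B+1,\qquad
\Reg_T\le R_{\mathcal A}(T)+\min\Big(26\Psi,\ \frac{82\log(4T^2)}{\ell\varepsilon_0^2}\Big),
\]
where the last fraction is infinite if $\varepsilon_0=0$.
\end{theorem}

Appendix~\ref{app} describes the variant and gives the proof. MOSS has $O(\log T)$ regret on each fixed instance \citep{audibert}. With $B=3$ and $\ell=\lambda_{\min}$, we therefore get violation at most $4$ on all feasible instances, and regret $O(\log T)$ on each instance with $\varepsilon_0>0$.

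\section{A matching lower bound}

Let $\mathcal C_\ell$ be the class of feasible $N$-armed instances whose positive targets are all at least $\ell$. It includes the instances with $\bm\lambda=\bm0$, and $\mathcal C_0$ contains all feasible instances. Let $R^*(N,T,B,\ell)$ be the infimum of the worst-case regret over $\mathcal C_\ell$, taken over all policies that satisfy $\mathbb V(T)\le B$ throughout $\mathcal C_\ell$.

\begin{theorem}\label{thm:minimax}
For $2\le N\le T$, $3\le B\le T$, and $0\le\ell\le1/8$,
\[
R^*(N,T,B,\ell)=\begin{cases}\Theta\big(\sqrt{NT}+\Psi\big)&\text{with bandit feedback},\\[2pt] \Theta\big(\sqrt{T\log N}+\Psi\big)&\text{with full information},\end{cases}
\]
with universal implied constants. The same holds with $\Vint(T)$ in place of $\mathbb V(T)$.
\end{theorem}

For $\ell=0$ we have $\Psi=T/B$. So a worst-case regret of $O(\sqrt{NT})$ requires a budget of $\Omega(\sqrt{T/N})$, which matches Theorem~\ref{thm:upper}(a).

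\subsection{Analysis}

The main step holds for a fixed target vector. It uses a change of measure with the Cauchy--Schwarz inequality, a standard method that \citet{aggarwal} applies to a pair of constrained instances. We use three instances. The violation constraints on the outer two limit how often the policy can pull a best arm on the middle one.

\begin{proposition}\label{prop:lower}
Fix a target vector with $\emptyset\ne\mathcal P\ne[N]$ and $\sum_i\lambda_i\le1/8$. Let $\ell=\lambda_{\min}$, and suppose that $A=\sqrt{\ell T}/B\ge10^4$. If a full-information policy has $\mathbb V(T)\le B$ on all feasible instances with these targets, then on one of them
\[
\Reg_T\ge\frac1{20}\sqrt{\frac T\ell\log A}.
\]
\end{proposition}

\begin{proof}
Relabel the arms so that $\lambda_1=\ell$. In instance $p$, arm $1$ has Bernoulli$(p)$ rewards, the other protected arms have constant reward $1/2$, and the unprotected arms have constant reward $1$. Put $\alpha=1-2\sum_{i\ne1}\lambda_i\in[3/4,1]$. The margin is $\varepsilon_0(p)=\alpha-\ell/p$, so the instance is feasible for $p\ge p_0\equiv\ell/\alpha$. Note that $p_0\le1/6$.

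\emph{Consequences of the violation bound.} Let $F$ be the total number of pulls of unprotected arms. For $i\in\mathcal P$, let $e_i$ be the expected number of pulls of arm $i$ minus $\lambda_iT/\mu_i$. Then $\sum_{i\in\mathcal P}e_i=\varepsilon_0(p)T-\E_pF$. On a feasible instance, the violation bound gives $e_i\ge-B/\mu_i$, and feasibility gives $\sum_{i\in\mathcal P}1/\mu_i\le1/\ell$. Hence
\begin{equation}\label{eq:F}
\E_pF\le\varepsilon_0(p)T+B/\ell .
\end{equation}
If also $p\le1/2$, then \eqref{eq:regret} gives
\begin{equation}\label{eq:Rlow}
\Reg_T=\tfrac12\sum_{i\in\mathcal P}e_i+\big(\tfrac12-p\big)e_1\ge\tfrac12\big(\varepsilon_0(p)T-\E_pF-B/\ell\big).
\end{equation}

\emph{The three instances.} Let $z=\frac12\sqrt{\log A}\ge1$ and $\gamma=z/\sqrt{\ell T}\le z/A\le1$. Then $B/\ell=\gamma T/(zA)\le\gamma T/A$. Define
\[
p_1=(1+\gamma)p_0\le\frac13,\qquad
\chi=\frac{p_1^2}{p_0}+\frac{(1-p_1)^2}{1-p_0}=1+\frac{p_0\gamma^2}{1-p_0},\qquad
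p_2=\frac{p_1^2}{p_0\chi}.
\]
We have $\chi\le1+2\ell\gamma^2$, so $\chi^T\le e^{2z^2}=\sqrt A$. Also $1\le\chi\le(1+\gamma)^2$, so $p_0\le p_2\le(1+\gamma)^2p_0$. All three instances are feasible, and
\[
\varepsilon_0(p_0)=0,\qquad \varepsilon_0(p_1)=\frac{\alpha\gamma}{1+\gamma}\ge\frac{3\gamma}8,\qquad \varepsilon_0(p_2)\le2\gamma .
\]
By \eqref{eq:F}, $\E_{p_0}F\le\gamma T/A$ and $\E_{p_2}F\le3\gamma T$.

\emph{Change of measure.} Let $L$ be the likelihood ratio of $(r_1(1),\dots,r_1(T))$ under $p_1$ with respect to $p_0$. By the choice of $p_2$, the likelihood ratio under $p_2$ with respect to $p_0$ is $L^2/\chi^T$. The internal randomness of the policy has the same law in all instances. Since $F\ge0$,
\[
(\E_{p_1}F)^2=(\E_{p_0}[FL])^2\le\E_{p_0}F\cdot\E_{p_0}[FL^2]=\chi^T\,\E_{p_0}F\cdot\E_{p_2}F\le\frac{3(\gamma T)^2}{\sqrt A}.
\]
As $A\ge10^4$, we get $\E_{p_1}F\le0.174\,\gamma T$. By \eqref{eq:Rlow}, the regret on instance $p_1$ is at least
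\[
\tfrac12(0.375-0.174-0.0001)\,\gamma T\ge\frac{\gamma T}{10}=\frac1{20}\sqrt{\frac T\ell\log A}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $M$ be the minimax regret of the unconstrained stochastic problem. For $2\le N\le T$, it is $\Theta(\sqrt{NT})$ with bandit feedback \citep{auer,audibert} and $\Theta(\sqrt{T\log N})$ with full information \citep{cesa,zhao}. Theorem~\ref{thm:upper} gives $R^*=O(M+\Psi)$, even under the constraint $\Vint(T)\le B$.

The instances with $\bm\lambda=\bm0$ give $R^*\ge M$. It remains to show that $R^*=\Omega(\Psi)$. We apply Proposition~\ref{prop:lower}, which also covers bandit policies, to targets of the form $(\lambda_1,0,\dots,0)$.
\begin{itemize}
\item If $A\ge10^4$, take $\lambda_1=\ell$. This gives $R^*\ge\Psi/22$.
\item If $A<10^4$ and $10^8B^2/T\le1/8$, take $\lambda_1=10^8B^2/T>\ell$. This gives $R^*\ge10^{-5}T/B\ge10^{-5}\Psi$.
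\item If $10^8B^2/T>1/8$, then $\Psi\le T/B\le3\cdot10^4\sqrt T=O(M)$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion and open problems}

Per-arm reward guarantees can be met in expectation up to an absolute constant, on every interval and without any margin. We have determined the minimax regret for each violation budget $B\ge3$ up to universal constants, which we did not try to optimize. Our policy uses the horizon, and the doubling trick would add a constant to the violation at every restart. It is open whether a horizon-free policy achieves the same bounds. The analysis also relies on i.i.d.\ rewards and on each constraint involving a single arm. It would be interesting to know which other constraint structures permit constant violation without a margin.

\appendix
\section{Proof of Theorem~\ref{thm:margin}}\label{app}

\paragraph{The variant.}
Put $\bar b=\lceil6\Psi\rceil\le2T$ and $c=\sqrt{(4\Lambda/\ell)\log(4T^2)}$. Since $A>1$, we have $\ell>B^2/T\ge9\delta$. Hence $\Lambda\ge8\ell/9$ and $c\ge1$.

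The warm-up now begins with a test stage, in which jobs run back to back to completion. Let $b_n$ be the total length of the first $n$ of these jobs, and let $\Gamma_n=n-\Lambda b_n$. After job $n$, apply the following rules in order.
\begin{itemize}
\item \emph{Late stop:} if $b_n\ge\bar b$, end the stage with $b=b_n$ and $\theta=\frac13\sqrt{\ell/T}$.
\item \emph{Early stop:} if $\Gamma_n\ge2c\sqrt n$, end the stage with $b=b_n$ and $\theta=\ell c/(3\sqrt n)$.
\end{itemize}
At an early stop $n\ge2c\sqrt n$, so $\theta\le1/6$. After the test stage, the warm-up continues for $G$ further rounds, with $G$ drawn as in \eqref{eq:w}. The rest of Algorithm~\ref{alg} is unchanged. In particular, tokens arrive from round $1$.

\paragraph{1. Bounding the rate violation.}
Let $\mathcal H$ consist of the labels and lengths of the test jobs. It determines $(b,\theta)$ and is independent of $(X_t)_{t\ge1}$. Call $\mathcal H$ \emph{bad} if the stage stops early at some $n$ with $\varepsilon<c/\sqrt n$. In that case $n\le2T$ and $\Gamma_n-n\varepsilon>c\sqrt n$.

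The increments of $\Gamma_n-n\varepsilon$ are distributed as $\rho-\Lambda Z$. Here $\Lambda Z$ is non-negative with mean $\rho$, and its second moment is $\Lambda\E X_1^2\le2\Lambda/\ell$. As in the proof of Proposition~\ref{prop:key}, $\E e^{s(\rho-\Lambda Z)}\le e^{s^2\Lambda/\ell}$ for $s\ge0$. A Chernoff bound and a union bound give
\[
\PP(\mathcal H\text{ is bad})\le2T\exp\Big(-\frac{c^2\ell}{4\Lambda}\Big)=\frac1{2T}.
\]

Let $\pi^{\mathcal H}_t$ be the conditional probability that round $t$ is busy. It equals the busy probability of the original policy with parameters $(b,\theta)$. If $\mathcal H$ is not bad, these parameters satisfy the hypotheses of Proposition~\ref{prop:key}: an early stop gives (i), and a late stop gives (ii). Then $(K\pi^{\mathcal H})_t\ge\Lambda$ by Proposition~\ref{prop:start}. For every $\mathcal H$, we have $(K\pi^{\mathcal H})_t\ge-1$ by \eqref{eq:d}. By linearity, $(K\pi)_t\ge\Lambda-1/T$.

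The inequality $a_t\ge(K\pi)_t$ remains valid. To see this, split $\pi$ according to the type of job. Test jobs and token jobs run to completion, and their lengths are independent of whether and when they start. Applying $K$ to their part of $\pi$ therefore gives exactly their start probabilities. For the other warm-up jobs, condition on $\mathcal H$ and $G$. Their busy sequence is then $y_t=\one\{b<t\le w\}$, and their start probability is $u_{t-b}$ for $b<t\le w$ and zero otherwise. This equals $(Ky)_t$ for $t\le w$, while $(Ky)_t\le0$ for $t>w$.

Thus $a_t\ge\Lambda-1/T$. The counting argument in the proof of Theorem~\ref{thm:upper} now gives $\Vint(T)\le B/3+3\le B+1$.

\paragraph{2. Bounding the regret.}
Inequality \eqref{eq:regw} is unchanged, so it suffices to bound $\E w$. Extend the test jobs to an infinite i.i.d.\ sequence. The test stage ends no later than the job that is running on round $\bar b$. By memorylessness, $\E b\le\bar b+1/\ell$.

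Let $\nu$ be the first $n\ge1$ with $\Gamma_n\ge2c\sqrt n$. The increments of $\Gamma_n$ have mean $\varepsilon$ and are at most $1$. Hence $\Gamma_n\le2c\sqrt{n-1}+1\le3c\sqrt n$ for $1\le n\le\nu$. For every $k\ge1$, Wald's identity and Jensen's inequality give
\[
\varepsilon\,\E[\nu\wedge k]=\E\,\Gamma_{\nu\wedge k}\le3c\sqrt{\E[\nu\wedge k]}.
\]
So $\E\nu\le9c^2/\varepsilon^2$. Since $b\le b_\nu$, a second application of Wald's identity yields
\[
\E b\le\frac\rho\Lambda\,\E\nu\le\frac{36\log(4T^2)}{\ell\varepsilon^2}.
\]

At a late stop, $1/\theta=3\sqrt{T/\ell}\le b$. At an early stop, $n=\nu$ and $n-\Lambda b\le3c\sqrt n$, so $\sqrt n\le3c+\sqrt{\Lambda b}$. Using $c^2\ge4\Lambda/\ell$, we obtain
\[
\frac1\theta=\frac{3\sqrt n}{\ell c}\le\frac9\ell+\frac32\sqrt{\frac b\ell}\le b+\frac{10}\ell .
\]
Therefore $\E w=\E[b+1/\theta]\le2\E b+10/\ell$. We have $1/\ell\le\sqrt{T/\ell}\le\Psi$, $\bar b\le7\Psi$, and $\varepsilon_0\le\varepsilon\le1$. The two bounds on $\E b$ now give $\E w\le26\Psi$ and $\E w\le82\log(4T^2)/(\ell\varepsilon_0^2)$. \qed

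\end{document}
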